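# Rank and Size of Lagrange Multipliers for Helbig's Approximate Saddle-Points in Convex Pareto Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, Jiménez and Novo showed that an approximate solution in Helbig's sense yields a Lagrangian saddle-point in the weaker sense of Kutateladze and Loridan. We determine the cost of keeping Helbig's notion. Consider a problem on $\mathbb R^n$ with linear equality constraints, $p\ge2$ objectives and $m$ inequality constraints, all convex polynomials of degree at most $d$ ($d$ even). Assume rational data and Slater's condition. Every rational Pareto solution is then a Helbig saddle-point with error $\delta$ for a multiplier matrix of rank at most $k$ and size (sum of the logarithmic heights of the rows) at most $\kappa\log_2(1/\delta)+O(1)$. Here $\kappa=d^{p+m-1}-1$ if $k=1$, and $\kappa=d^{p-2}(d^m-1)+d^{p-k}-1$ if $2\le k\le p$. An explicit problem shows that $\kappa$ is optimal for all $p,m,d,k$. For Helbig solutions with positive error, the optimal coefficient lies between $\kappa$ and $\kappa+1$. Without inequality constraints, real matrices of unrestricted rank give a saddle-point theorem with no loss for analytic convex objectives, whereas no finite error can be guaranteed for $C^\infty$ convex objectives.

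**Mathematics Subject Classifications.** 90C29, 90C46, 90C60

**Key words:** Approximate solutions, Convex polynomials, Lagrangian functions, Lower bounds, Matrix multipliers, ε-Saddle-points

## 1. Introduction

A saddle-point theorem replaces a constrained program by an unconstrained one for which a given solution remains a solution. In multiobjective optimization the multiplier is a matrix, and the notion of solution may deteriorate in the process.

Results for exact solutions go back to Tanino and Sawaragi (1979) and Corley (1981), and for approximate solutions to Vályi (1987). Theorems of this kind typically assume proper efficiency or conclude a weak form of efficiency, and are usually proved with multipliers of rank one (see Schrage, 2016). More recent work treats approximate solutions with bounded trade-offs (Kesarwani et al., 2019) or replaces linear multipliers by convex processes (García-Castaño and Melguizo Padial, 2024).

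Gutiérrez, Jiménez and Novo (2005), cited below as GJN, studied the approximate solutions of Helbig (1992). Their Theorem 4.3 starts from a Helbig solution, but its conclusion uses the weaker notion of Kutateladze (1979) and Loridan (1984). They consider a Lagrangian $\Psi$ with general matrices and a Lagrangian $\Phi$ built from matrices of rank one. Their Remark 4.6 prefers $\Phi$ in practice because it has fewer variables.

We ask whether Helbig's notion can be kept in the conclusion, and what low rank then costs. For convex polynomial data it can be kept with any additional error $\delta>0$. For rational Pareto solutions of rational problems satisfying Slater's condition, we prove that the worst-case size of the smallest multiplier of rank at most $k$ is $\kappa\log_2(1/\delta)+O(1)$, where

$$\kappa=\begin{cases}d^{p+m-1}-1&\text{if }k=1,\\ d^{p-2}(d^m-1)+d^{p-k}-1&\text{if }2\le k\le p.\end{cases}\tag{1}$$

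Here $p\ge 2$ is the number of objectives, $m$ the number of inequality constraints and $d$ the even degree. For $m=0$ this reads $\kappa=d^{p-k}-1$. Thus each unit of rank that is saved multiplies the number of digits by about $d$, and the multipliers of $\Phi$ can be exponentially longer than those of $\Psi$.

Several of our tools have a long history. The successive reduction in Lemma 3.2 adapts Abrams and Kerzner (1978) and Borwein and Wolkowicz (1981); related descriptions of Pareto points appear in Ben-Israel et al. (1977) and Che et al. (2024). The absence of a duality gap for polynomial data follows from Rockafellar (1971). Exponents that grow geometrically along such reductions are familiar from error bounds (Wang and Pang, 1994; Sturm, 2000; see also Borwein et al., 2014). Our example uses Khachiyan's device of repeated powers, which is known to force long solutions and certificates in scalar problems (O'Donnell, 2017; Pataki and Touzov, 2024). To our knowledge, the dependence on the rank, formula (1) and the lossless Theorem 4.1 are new.

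Section 2 fixes the notation and gives two lemmas. Section 3 proves a multiplier rule with a sharp bound on the multipliers. Section 4 contains the saddle-point theorems and the lower bound, and Section 5 the conclusions.

## 2. Notation and Preliminaries

Let $X=\mathbb R^n$. We study the problem

$$\text{Min}\{f(x)\mid x\in K\},\qquad K=\{x\in X\mid g(x)\le0,\ Ax=b\},\tag{2}$$

where $f:X\to\mathbb R^p$ and $g:X\to\mathbb R^m$ have convex components, $p\ge2$, and $A$ is an $r\times n$ matrix. We allow $m=0$ and $r=0$, and we put $N=p+m$. This is problem (6) of GJN with $M=X=\mathbb R^n$.

Throughout, $d\ge2$ is an even integer. Problem (2) is *polynomial* if all $f_i$ and $g_j$ are polynomials of degree at most $d$. It is *rational* if, in addition, these polynomials, $A$ and $b$ have rational coefficients. Slater's condition is

(SCQ) there is $x\in X$ with $Ax=b$ and $g_j(x)<0$ for all $j$.

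Fix $h\in\operatorname{int}(\mathbb R^p_+)$ and let $\varepsilon\ge0$.

DEFINITION 2.1 (Helbig, 1992). We write $x_0\in\mathrm{Min}_{\varepsilon,h}(f,K)$ if $x_0\in K$ and $\langle h,f(x_0)-f(x)\rangle\le\varepsilon$ for every $x\in K$ with $f(x)\le f(x_0)$. We put $\mathrm{Max}_{\varepsilon,h}(f,K)=\mathrm{Min}_{\varepsilon,h}(-f,K)$.

For $\varepsilon=0$ these are the Pareto solutions.

Let $\mathcal T$ be the set of real matrices $T=(T^1,T^2)$, where $T^1$ is $p\times m$ with nonnegative entries and $T^2$ is $p\times r$. For $T\in\mathcal T$ put

$$\Psi(x,T)=f(x)+T^1g(x)+T^2(Ax-b).$$

The Lagrangian $\Phi$ of GJN is obtained by restricting the ranges of $T^1$ and $T^2$ to prescribed lines.

DEFINITION 2.2. A pair $(x_0,T)\in K\times\mathcal T$ is an *$(\varepsilon,h)$-saddle-point* if

(i) $x_0\in\mathrm{Min}_{\varepsilon,h}(\Psi(\cdot,T),X)$;

(ii) $T\in\mathrm{Max}_{\varepsilon,h}(\Psi(x_0,\cdot),\mathcal T)$.

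By Proposition 2.9 of GJN, such a pair is an $\varepsilon\bar\varepsilon$-Pareto saddle-point in their sense for every $\bar\varepsilon\in\mathbb R^p_+$ with $\langle h,\bar\varepsilon\rangle\ge1$.

DEFINITION 2.3. The *height* of a rational vector $t$ with least common denominator $D$ is $\operatorname{ht}(t)=\max\{D,\|Dt\|_\infty\}$. The *size* of a rational matrix $T$ with rows $t_1,\dots,t_p$ is

$$\operatorname{size}(T)=\sum_{i=1}^p\log_2\operatorname{ht}(t_i).$$

Writing the entries of $T$ as fractions takes at least $\operatorname{size}(T)$ binary digits. Conversely, no numerator or denominator needs more than $\operatorname{size}(T)+1$ digits.

The first lemma collects elementary facts of a kind well known for convex polynomials (compare Belousov and Klatte, 2002).

LEMMA 2.4. *Let $Y$ be a subspace of $X$, let $R:Y\to\mathbb R$ be convex and analytic with $R\ge0=R(0)$, and let $Z=\{x\in Y\mid R(x)=0\}$.*

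(i) *$Z$ is a subspace, and $R(x+z)=R(x)$ for $x\in Y$, $z\in Z$.*

(ii) *If $R$ is a polynomial of degree at most $d$, there is $c>0$ such that $R(x)\ge c\min\{t^2,t^d\}$ for all $x\in Y$, where $t=\operatorname{dist}(x,Z)$.*

(iii) *If $Y=X$ and $R$ is a polynomial, then $z\in Z$ if and only if all coefficients of the polynomial $\langle\nabla R(\cdot),z\rangle$ vanish. In particular, $Z$ is a rational subspace when $R$ has rational coefficients.*

*Proof.* (i) If $z\in Z$, then $R$ vanishes on $[0,z]$, and hence on $\mathbb Rz$. As $Z$ is convex, it is a subspace. For $0<\theta<1$,

$$R(x+z)\le(1-\theta)R\big(x/(1-\theta)\big)+\theta R(z/\theta).$$

Letting $\theta\to0$ gives $R(x+z)\le R(x)$, and the same argument with $-z$ gives equality.

(ii) By (i) it suffices to take $x=te$, where $t>0$ and $e\in Y$ is a unit vector orthogonal to $Z$. By compactness, $R(e)\ge c_0>0$ for all such $e$. The polynomial $P(\sigma)=R(\sigma te)$ has no constant or linear term, and $0\le P\le R(te)$ on $[0,1]$. By equivalence of norms, its coefficients are at most $C_dR(te)$ in absolute value. Hence

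$$c_0\le P(1/t)\le dC_dR(te)\max\{t^{-2},t^{-d}\}.$$

(iii) This follows from (i). □

The second lemma is the arithmetic part of our lower bound. Call an index $j$ *basic* for a matrix $B$ if column $j$ is not a linear combination of the preceding columns. For $j=1$ this means that the column is nonzero.

LEMMA 2.5. *Let $B$ have $N$ columns and $\dim\operatorname{Ker}B\le k$. Suppose that every quotient of a minor of $B$ by a nonzero minor has absolute value at most $\Delta$, where $\Delta\ge1$. Let $By=0$ with $y_1\ge\dots\ge y_N>0$. Then at most $k$ indices are nonbasic, $N$ is one of them, and*

$$\prod_{j\text{ basic}}\frac{y_j}{y_{j+1}}\le k^k\Delta.$$

*Proof.* The number of nonbasic indices is $\dim\operatorname{Ker}B$, and $N$ is nonbasic because $y_N\ne0$. The reduced row echelon form of $B$ gives, for each basic $i$,

$$y_i=\sum_{j\text{ nonbasic}}c_{ij}y_j,\qquad c_{ij}=0\text{ for }j<i.$$

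By Cramer's rule, every minor of $(c_{ij})$ is, up to sign, a quotient of minors of $B$.

Let $i_1$ be the first basic index (if there is none, we are done). Choose a nonbasic $j_1>i_1$ with $|c_{i_1j_1}|\ge y_{i_1}/(ky_{j_1})$. Let $i_2$ be the first basic index after $j_1$, choose $j_2$ in the same way, and continue. There are at most $k$ steps. The matrix $(c_{i_aj_b})$ is triangular, so

$$\Delta\ge\prod_a|c_{i_aj_a}|\ge k^{-k}\prod_a y_{i_a}/y_{j_a}.$$

The intervals $[i_a,j_a)$ contain every basic index, and all ratios $y_j/y_{j+1}$ are at least 1. The inequality follows. □

## 3. Multiplier Rules with Sharp Bounds in Convex Polynomial Programs

The constants in $O(\cdot)$ may depend on the problem, $x_0$, $\varepsilon$ and $h$. They never depend on $\delta$ or on the parameter $\rho$ introduced below.

THEOREM 3.1. *Let (2) be polynomial and let $x_0\in\mathrm{Min}_{\varepsilon,h}(f,K)$. For each $\delta\in(0,1]$ there are $w\ge h$, $\mu\in\mathbb R^m_+$ and $v\in\mathbb R^r$, of norm $O(\delta^{1-d^{N-1}})$, such that*

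$$\langle w,f(x)-f(x_0)\rangle+\langle\mu,g(x)\rangle+\langle v,Ax-b\rangle\ge-\varepsilon-\delta,\qquad\forall x\in X.\tag{3}$$

Two lemmas prepare the proof. In all proofs we translate so that $x_0=0$, $f(0)=0$ and $b=0$. This preserves rationality when $x_0$ is rational. Write $(\varphi_1,\dots,\varphi_N)=(f,g)$. Indices $i\le p$ are *objective indices* and the others are *constraint indices*. Put

$$\ell_i(x)=\langle\nabla\varphi_i(0),x\rangle,\qquad R_i=\varphi_i-\varphi_i(0)-\ell_i\ge0.$$

By the *coefficients* of an expression $\sum_i a_i\varphi_i+\langle v,A\,\cdot\rangle$ we mean the numbers $a_i$ and the components of $v$.

LEMMA 3.2. *Let $f$ and $g$ be analytic and let $0\in\mathrm{Min}_{\varepsilon,h}(f,K)$. There are disjoint nonempty sets $I_1,\dots,I_s\subset\{1,\dots,N\}$, called levels, subspaces $X=X_0\supset\dots\supset X_{s-1}$, and functions*

$$q_l=\sum_{i\in I_l}a_i\varphi_i+\langle v^l,A\,\cdot\rangle,\qquad a_i>0,$$

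*with the following properties.*

(a) *Every objective index belongs to a level, and $I_s$ contains at least one. For the objective indices in $I_s$ we have $a_i\ge h_i$. Moreover $q_s\ge-\varepsilon$ on $X_{s-1}$.*

(b) *Let $l<s$. Then $\varphi_i(0)=0$ for $i\in I_l$, and $q_l=\sum_{i\in I_l}a_iR_i$ on $X_{l-1}$. There is a pivot $i_l\in I_l$ with $a_{i_l}=1$, which is a constraint index if $I_l$ contains one, and*

$$X_l=\{x\in X_{l-1}\mid R_i(x)=0\ (i\in I_l),\ \ \ell_i(x)=0\ (i\in I_l\setminus\{i_l\})\}.\tag{4}$$

(c) *Under (SCQ), $I_1$ contains an objective index.*

(d) *If the problem is rational, the subspaces $X_l$ and the coefficients of $q_1,\dots,q_{s-1}$ are rational. So are those of $q_s$ if $\varepsilon=0$.*

*Proof.* Suppose that $l-1$ levels satisfying (b) have been constructed, and that the set $J$ of unused indices contains an objective index. Put $W=X_{l-1}\cap\operatorname{Ker}A$.

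Every used $\varphi_i$ vanishes on $W$. For nonpivots this follows from (4). For the pivot of a level $j$ it then follows from $q_j=0$ on $X_j$.

Let $J_0=\{i\in J\mid\varphi_i(0)=0\}$. By Gordan's theorem, one of two cases occurs.

*First case: $\sum_{i\in J_0}a_i\ell_i$ vanishes on $W$ for some nonzero $a\ge0$.* Let $I_l$ be the support of $a$. Since $W^\perp=X_{l-1}^\perp+\operatorname{Im}(A^t)$, there is $v^l$ such that

$$\sum_{i\in J_0}a_i\nabla\varphi_i(0)+A^tv^l\in X_{l-1}^\perp.\tag{5}$$

Thus $q_l=\sum_{i\in I_l}a_iR_i\ge0$ on $X_{l-1}$.

If $I_l$ contains all remaining objective indices, multiply $q_l$ by a large integer and stop with $s=l$. Otherwise choose the pivot, normalize $a_{i_l}=1$, define $X_l$ by (4) and continue. By Lemma 2.4(i), $X_l$ is a subspace.

*Second case: some $e\in W$ has $\ell_i(e)<0$ for all $i\in J_0$.* Then $\varphi_i(te)<0$ for all $i\in J$ and small $t>0$. Consider the program

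$$\text{Min}\Big\{\sum_{i\in J,\ i\le p}h_if_i(x)\ \Big|\ x\in X_{l-1},\ Ax=0,\ \varphi_i(x)\le0\ (i\in J)\Big\}.$$

Its feasible points lie in $K$ and satisfy $f(x)\le0$, and its objective equals $\langle h,f(x)\rangle$ there. Its value therefore lies in $[-\varepsilon,0]$, and $te$ is a Slater point. The Kuhn–Tucker theorem (Rockafellar, 1970, Theorem 28.2) gives a Lagrangian that is at least $-\varepsilon$ on $X_{l-1}$. Take it as $q_l$, let $I_l$ be the set of indices with positive coefficient, and stop with $s=l$.

The process ends after at most $N$ steps, and it gives (a) and (b).

If $I_1$ contained only constraint indices, then $s>1$ and $q_1\ge0$ on $X$. This contradicts (SCQ), which proves (c).

For rational data, the linear system (5) with $a\ge0$ and $\sum a_i=1$ has a rational solution, and $X_l$ is rational by Lemma 2.4(iii). If $\varepsilon=0$ the second case cannot occur, because $te$ would dominate $0$. This proves (d). □

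Next we merge the levels. For $\rho>1$ put

$$\tau_l=\rho^{\,d^{s-l}-1},\qquad\text{so that}\qquad\tau_s=1,\qquad\frac{\tau_l}{\tau_{l+1}}=(\rho\tau_{l+1})^{d-1}=\rho^{(d-1)d^{s-l-1}}.\tag{6}$$

LEMMA 3.3. *In Lemma 3.2 let the problem be polynomial. For all large $\rho$ there are real numbers $c_i$ such that the functions*

$$G_s=q_s,\qquad G_l=G_{l+1}+\tau_lq_l+\sum_{i\in I_l\setminus\{i_l\}}c_i\varphi_i\quad(l<s)\tag{7}$$

*satisfy:*

(i) *$G_l\ge-\varepsilon-O(1/\rho)$ on $X_{l-1}$;*

(ii) *the coefficients of $G_l$ are $O(\tau_l)$;*

(iii) *for $i\in I_l\cup\dots\cup I_s$, the coefficient of $\varphi_i$ in $G_l$ is positive, and it is at least $h_i$ if $i\le p$.*

*The same is true if $q_s$ is replaced by an expression that depends on $\rho$ and satisfies* (i)–(iii) *for $l=s$.*

*Proof.* We use downward induction. Suppose that $G_{l+1}\ge-E$ on $X_l$, where $E=\varepsilon+O(1/\rho)$.

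The convex function $x\mapsto\inf_{z\in X_l}G_{l+1}(x+z)$ is less than $+\infty$ everywhere and at least $-E$ at $0$. It is therefore finite, and it has a subgradient $\xi$ at $0$. Then $\xi\perp X_l$ and

$$G_{l+1}(x)\ge\langle\xi,x\rangle-E,\qquad\forall x\in X.$$

Evaluating on the unit sphere and using (ii) gives $\|\xi\|=O(\tau_{l+1})$.

Let $Z=\{x\in X_{l-1}\mid q_l(x)=0\}$. By (4), $X_l$ is the common kernel in $Z$ of the functionals $\ell_i$, $i\in I_l\setminus\{i_l\}$. Hence there are $c_i=O(\tau_{l+1})$ such that $\xi'=\xi+\sum c_i\nabla\varphi_i(0)$ is orthogonal to $Z$. Moreover $\|\xi'\|\le C_1\tau_{l+1}$ for a constant $C_1$.

Put $c_{i_l}=0$. Since $\tau_l/\tau_{l+1}\ge\rho$, for large $\rho$ we have $\tau_la_i+c_i\ge\tau_la_i/2\ge\|h\|_\infty$ for all $i\in I_l$. This gives (ii) and (iii).

Let $x\in X_{l-1}$ and $t=\operatorname{dist}(x,Z)$. By Lemma 2.4(ii), applied to $q_l$ on $X_{l-1}$,

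$$G_l(x)+E\ge\sum_{i\in I_l}(\tau_la_i+c_i)R_i(x)+\langle\xi',x\rangle\ge\frac c2\,\tau_l\min\{t^2,t^d\}-C_1\tau_{l+1}t.$$

Put $C_2=\max\{1,2C_1/c\}$ and $t_0=C_2/(\rho\tau_{l+1})$, so that $t_0\le1$ for large $\rho$. If $t\le t_0$, the right side is at least $-C_1C_2/\rho$. If $t\ge t_0$, then $\min\{t,t^{d-1}\}\ge t_0^{d-1}$, and by (6) the right side is at least

$$t\,\tau_{l+1}\big(cC_2^{d-1}/2-C_1\big)\ge0.$$

This proves (i). □

*Proof of Theorem 3.1.* Take $\rho=C/\delta$ with a large constant $C$, and let $(w,\mu,v)$ be the coefficients of $G_1$. Since $s\le N$, the result follows from Lemma 3.3. □

REMARK 3.4. Put $\gamma=(1+\|w-h\|_1+\|\mu\|_1)^{-1}$. By the sum rule for ε-subdifferentials, (3) shows that the multipliers $(\gamma(w-h),\gamma\mu,\gamma)$ satisfy the Fritz John conditions of Theorem 3.2 in GJN with error $\varepsilon+\delta$. Conversely, those conditions with $\gamma>0$ give (3) with $w=h+\lambda/\gamma$; see (35) and (36) in GJN. Thus their multiplier $\gamma$ can be taken to be at least a positive constant times $\delta^{d^{N-1}-1}$.

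The following example shows that this exponent is optimal.

EXAMPLE 3.5. Let $h=(1,\dots,1)$ and let $\varepsilon\ge0$ be rational. The variables are $z\in\mathbb R^{N-1}$, $u\in\mathbb R^p$ and $\zeta\in\mathbb R$. With the convention $z_0=z_N=0$, put

$$\psi_j(z)=z_j^d-z_{j-1},\qquad j=1,\dots,N.$$

The constraints are $u=0$ and $g_j=\psi_{j+1}\le0$ for $j=1,\dots,m$. The objectives are

$$f_1=\psi_1-u_1,\qquad f_i=\psi_{m+i}-u_i\quad(1<i<p),\qquad f_p=\psi_N-u_p+\varepsilon(\zeta^2-2\zeta).$$

The problem is rational, and (SCQ) holds at $z=(1/2,\dots,1/2)$, $u=0$.

At a feasible point with $f\le0$, the inequalities $\psi_1\le0,\dots,\psi_{N-1}\le0$ successively force $z_1=\dots=z_{N-1}=0$. Then $f_i=0$ for $i<p$ and $f_p\ge-\varepsilon$. Hence $0\in\mathrm{Min}_{\varepsilon,h}(f,K)$.

Suppose that (3) holds with $x_0=0$, $w\ge h$ and $\delta>0$. Put

$$y=(w_1,\mu_1,\dots,\mu_m,w_2,\dots,w_p).\tag{8}$$

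The left side of (3) is affine in $u$, so $v=w$. Taking $\zeta=1$ and using $w_p\ge1$, we obtain

$$\sum_{j=1}^{N-1}\big(y_jz_j^d-y_{j+1}z_j\big)\ge-\delta,\qquad\forall z.$$

Let $\eta_j=y_j/(4\delta)$, so that $\eta_N\ge1/(4\delta)$. If $y_{j+1}>0$, take $z_j=2\delta/y_{j+1}$ and all other coordinates zero. This gives $\eta_j\ge2^{d-2}\eta_{j+1}^d\ge\eta_{j+1}^d$. By downward induction $\eta_j\ge(4\delta)^{-d^{N-j}}$. We conclude that

$$v=w,\qquad\frac{y_j}{y_{j+1}}\ge\Big(\frac1{4\delta}\Big)^{(d-1)d^{N-j-1}},\quad j=1,\dots,N-1.\tag{9}$$

In particular $w_1\ge(4\delta)^{1-d^{N-1}}$.

## 4. Approximate Saddle-Point Theorems in Helbig's Sense

We begin with a case in which general matrices lose nothing.

THEOREM 4.1. *Let $m=0$, let the objectives be convex and analytic, and let $x_0\in K$ and $\varepsilon\ge0$.*

(i) *$x_0\in\mathrm{Min}_{\varepsilon,h}(f,K)$ if and only if $(x_0,T)$ is an $(\varepsilon,h)$-saddle-point for some $T\in\mathcal T$.*

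(ii) *Fix $d$. If the problem is rational and $x_0$ is a rational Pareto solution, then a rational $T$ such that $(x_0,T)$ is a $(0,h)$-saddle-point can be computed in polynomial time.*

The next lemma turns scalar inequalities into saddle-points. It uses the notation of Lemma 3.2.

LEMMA 4.2. *Let $1\le l\le s$ and suppose that $I=I_1\cup\dots\cup I_{l-1}$ contains only objective indices. Let $T\in\mathcal T$ have row $i_j$ equal to $(0,v^j)$ for each $j<l$, and all other rows with index in $I$ equal to zero. Suppose that there are $w_i\ge h_i$ with*

$$\sum_{i\le p,\ i\notin I}w_i\Psi_i(x,T)\ge-E,\qquad\forall x\in X_{l-1}.\tag{10}$$

*Then $(0,T)$ is an $(E,h)$-saddle-point.*

*Proof.* Write $L=\Psi(\cdot,T)$. Then $L(0)=T^1g(0)\le0$, and $L_i(0)=0$ for $i\in I$. Let $L(x)\le L(0)$.

Suppose that $x\in X_{j-1}$ for some $j<l$. Then

$$0\le\sum_{i\in I_j}a_iR_i(x)=q_j(x)=\sum_{i\in I_j}a_iL_i(x)\le0.$$

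So $R_i(x)=L_i(x)=0$ for all $i\in I_j$. For a nonpivot $i$ it follows that $\ell_i(x)=f_i(x)=L_i(x)=0$. Hence $x\in X_j$.

By induction, $x\in X_{l-1}$ and $L_i(x)=0$ for all $i\in I$. Now (10) gives

$$\langle h,L(0)-L(x)\rangle\le\sum_{i\notin I}w_i\big(L_i(0)-L_i(x)\big)\le E,$$

which is condition (i) of Definition 2.2.

Every $T'\in\mathcal T$ satisfies $\Psi(0,T')\le0$. Using (10) at $x=0$, we get

$$\langle h,\Psi(0,T')-L(0)\rangle\le-\sum_{i\notin I}w_iL_i(0)\le E,$$

which gives condition (ii). □

*Proof of Theorem 4.1.* (i) Sufficiency holds because $\Psi(\cdot,T)=f$ on $K$. For necessity, choose $j\in I_s$. Let $T$ have row $i_l$ equal to $v^l$ for $l<s$, row $j$ equal to $v^s/a_j$, and all other rows zero. Then $\sum_{i\in I_s}a_i\Psi_i(\cdot,T)=q_s$, and Lemma 4.2 applies with $l=s$ and $E=\varepsilon$.

(ii) Only the first case in the proof of Lemma 3.2 occurs. By (4) and Lemma 2.4(iii), each $X_l$ is described by part of one fixed list of linear equations. This list is computed from the data in polynomial time and does not involve the multipliers. Hence each of the at most $p$ systems (5), with $a\ge0$ and $\sum a_i=1$, is a linear program of polynomial size. □

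Analyticity cannot be replaced by smoothness, even if an arbitrarily large error is accepted.

EXAMPLE 4.3. Let $\chi$ be the $C^\infty$ function that vanishes on $(-\infty,0]$ and has $\chi''(t)=e^{-1/t}$ for $t>0$. It is convex and nondecreasing, and $0<\chi(t)\le t^2$ for $t>0$. On $\mathbb R^3$ put

$$P_\theta(x)=x_1\cos^2\theta+2x_2\cos\theta\sin\theta+x_3\sin^2\theta,$$

$$f_1(x)=\frac1\pi\int_0^\pi\chi(-P_\theta(x))\,d\theta,\qquad f_2(x)=x_2.$$

Both objectives are convex and $C^\infty$. The only constraint is $x_3=0$. If $x_3=0$ and $f_1(x)\le0$, then $P_\theta(x)\ge0$ for all $\theta$, which forces $x_2=0$. So $0$ is a Pareto solution.

Let $T=(t_1,t_2)^t$ be any multiplier. For $\sigma,\beta>0$ and $x=(\beta^2/\sigma,-\beta,x_3)$ we have

$$P_\theta(x)=\sigma^{-1}(\beta\cos\theta-\sigma\sin\theta)^2+(x_3-\sigma)\sin^2\theta.$$

If $t_1\le0$, take $x_3=\sigma=1$, so that $f_1(x)=0$. If $t_1>0$, take $\sigma=t_1/4$ and $x_3=-\sigma$, so that $f_1(x)\le4\sigma^2=t_1\sigma$. In both cases $\Psi_1(x,T)\le0$, while $\Psi_2(x,T)=-\beta+t_2x_3\to-\infty$ as $\beta\to\infty$.

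Thus $(0,T)$ is not an $(E,h)$-saddle-point for any $E$. The same argument applies to the constraint $x_3\le0$, which satisfies (SCQ). Hence the conclusion of Theorem 4.3 in GJN cannot be strengthened to Helbig's notion for general convex data.

We now state the main result.

THEOREM 4.4. *Let $p\ge2$, $m\ge0$, $1\le k\le p$, let $d\ge2$ be even, and let $\kappa$ be given by (1).*

(i) *Suppose that (2) is rational and satisfies (SCQ), and that $x_0\in\mathrm{Min}_{\varepsilon,h}(f,K)$ is rational. For each $\delta\in(0,1]$ there is a rational $T\in\mathcal T$ with at most $k$ nonzero rows such that $(x_0,T)$ is an $(\varepsilon+\delta,h)$-saddle-point and*

$$\operatorname{size}(T)\le\begin{cases}\kappa\log_2(1/\delta)+O(1)&\text{if }\varepsilon=0,\\(\kappa+1)\log_2(1/\delta)+O(1)&\text{if }\varepsilon>0.\end{cases}$$

(ii) *In Example 3.5 let $0<\delta\le1/8$. If $T\in\mathcal T$ is rational, $\operatorname{rank}T^2\le k$ and $0\in\mathrm{Min}_{\varepsilon+\delta,h}(\Psi(\cdot,T),X)$, then*

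$$\operatorname{size}(T)\ge\kappa\log_2\frac1{8\delta}-2p\log_2(p+m+1).$$

For part (i) we need to round coefficients without losing boundedness from below.

LEMMA 4.5. *Let (2) be rational, let $Y\subset X$ be a rational subspace and let $J\subset\{1,\dots,N\}$ be nonempty. For $y=(a,v)\in\mathbb R^J\times\mathbb R^r$ put*

$$F_y=\sum_{i\in J}a_i\varphi_i+\langle v,A\,\cdot\rangle.$$

*There is a constant $C$ with the following property. If all $a_i>0$, $F_y$ is bounded below on $Y$ and $\rho$ is a positive integer, then there is $y'=(a',v')$ such that $\rho y'$ is integral, $a'\ge a$, $\|y'-y\|\le C/\rho$ and $F_{y'}\ge F_y-C/\rho$ on $Y$.*

*Proof.* The subspaces

$$Z=\{x\in Y\mid R_i(x)=0\ (i\in J)\},\qquad\Lambda=\{y\mid\nabla F_y(0)\perp Z\}$$

are rational. So there is $\beta$ such that every point of $\Lambda$ is within distance $\beta$ of an integral point of $\Lambda$.

Since $F_y$ is affine on $Z$, every $y$ satisfying the hypotheses lies in $\Lambda$. If there is no such $y$, we are done. Otherwise fix one, $y^\circ=(a^\circ,v^\circ)$, scaled so that all $a_i^\circ\ge\beta+1$.

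Let $e\in\Lambda$ with $\|e\|\le\beta$. For $x\in Y$ and $t=\operatorname{dist}(x,Z)$,

$$F_{y^\circ+e}(x)\ge-C'-C't+\sum_{i\in J}R_i(x),$$

where $C'$ does not depend on $e$. By Lemma 2.4(ii), the right side is bounded below on $Y$.

Given $y$ and $\rho$, choose such an $e$ for which $\rho y+y^\circ+e$ is integral. Then $y'=y+(y^\circ+e)/\rho$ has the required properties. □

*Proof of Theorem 4.4.* (i) Apply Lemma 3.2 and take $\rho=\lceil C/\delta\rceil$ with a large constant $C$. It suffices to obtain the error $\varepsilon+O(1/\rho)$ with a matrix whose row heights have product $O(\rho^\kappa)$, or $O(\rho^{\kappa+1})$ if $\varepsilon>0$. Call a level *pure* if it contains no constraint index.

*Case 1: some level $I_l$ with $l<s$ contains two constraint indices.* Then $m\ge2$ and $s\le N-1$. Put $l_*=2$ if $k\ge2$ and $I_1$ is pure, and $l_*=1$ otherwise.

Round $G_{l_*}$ by Lemma 4.5, with $Y=X_{l_*-1}$ and $J=I_{l_*}\cup\dots\cup I_s$. Let $(w',\mu',v')$ be the resulting coefficients of $f$, $g$ and $A$. Choose an objective index $j\in I_s$, and let row $j$ of $T$ be $(\mu',v')/w'_j$. If $l_*=2$, let row $i_1$ be $(0,v^1)$. All other rows are zero.

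Lemma 4.2 with $l=l_*$ gives the required error. Row $j$ has height $O(\rho\tau_{l_*})=O(\rho^{d^{s-l_*}})$, and the other rows do not depend on $\rho$. It remains to check that $d^{s-l_*}\le\kappa$.

If $k=1$, then $d^{s-1}\le d^{N-2}\le\kappa$.

Let $k\ge2$. If $l_*=2$, then $s-l_*\le N-3$. If $l_*=1$, then $I_1$ contains a constraint index and, by Lemma 3.2(c), an objective index. So either $|I_1|\ge3$ or two levels have at least two elements, and again $s-l_*\le N-3$. Finally,

$$d^{N-3}\le d^{p-2}(d^m-1)\le\kappa.$$

*Case 2: each level $I_l$ with $l<s$ contains at most one constraint index.* Such an index is the pivot of its level. Hence the corrections $c_i$ in (7), which may be irrational, affect only nonpivot objectives in levels $l<s$. These objectives will receive zero rows.

If $\varepsilon>0$, first round $q_s$ by Lemma 4.5, with $Y=X_{s-1}$ and $J=I_s$. Lemma 3.3 still applies. Let $w$ be the vector of coefficients of $f$ in $G_1$, and let $\pi^l\in\mathbb Q^{m+r}$ be the vector of coefficients of $g$ and $A$ in $q_l$. The corresponding vector for $G_1$ is exactly $\sum_l\tau_l\pi^l$.

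*Select* the first $k-1$ pure levels among $I_1,\dots,I_{s-1}$, or all of them if there are fewer. Cut the sequence $1,\dots,s$ after each selected level. This gives at most $k$ blocks.

For a block $\{l_0,\dots,l_1\}$, let $j$ be the pivot $i_{l_1}$ if $l_1<s$, and an objective index in $I_s$ if $l_1=s$. In both cases $j\le p$ and $w_j=\tau_{l_1}a_j$. Let row $j$ of $T$ be

$$t_j=\frac1{a_j}\sum_{l=l_0}^{l_1}\frac{\tau_l}{\tau_{l_1}}\,\pi^l,$$

and let the rows not assigned to a block be zero. Then $T\in\mathcal T$ and $\langle w,\Psi(\cdot,T)\rangle=G_1$. Lemma 4.2 with $l=1$ gives the required error.

The ratios $\tau_l/\tau_{l_1}$ are integers, so $\operatorname{ht}(t_j)=O(\tau_{l_0}/\tau_{l_1})$. The one exception is the last block when $\varepsilon>0$, where the rounding contributes an additional factor $O(\rho)$.

Call $s-l-1$ the *position* of level $l<s$. By (6), it remains to prove

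$$\Sigma:=(d-1)\sum_{l<s,\ l\text{ not selected}}d^{s-l-1}\le\kappa.$$

If $k=1$, then $\Sigma=d^{s-1}-1\le\kappa$.

Let $k\ge2$. Every unselected level has position at most $N-3$. For $l\ge2$ this follows from $s\le N$. If level 1 is unselected, it is not pure, so it has at least two elements by Lemma 3.2(c), and $s\le N-1$.

Let $e$ be the number of unselected pure levels with $l<s$. Since $I_s$ contains an objective index, $e\le p-k$. Each selected level precedes all these $e$ levels, so it has position at least $e$. Thus the positions $0,\dots,e-1$ are unselected.

There are at most $e+m$ unselected positions in all. So at most $m$ others remain, and they are distinct and at most $N-3$. Therefore

$$\Sigma\le(d^e-1)+(d^{N-2}-d^{N-2-m})\le d^{p-k}-1+d^{p-2}(d^m-1)=\kappa.$$

(ii) The components of $\Psi(\cdot,T)$ are convex polynomials that vanish at $0$. Theorem 3.1, applied to their unconstrained minimization, gives $w\ge h$ with

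$$\langle w,\Psi(x,T)\rangle\ge-\varepsilon-2\delta,\qquad\forall x\in X.$$

This is (3) for Example 3.5, with $2\delta$ in place of $\delta$, $\mu=(T^1)^tw$ and $v=(T^2)^tw$. Put $\rho=1/(8\delta)\ge1$. By (9), the vector $y$ in (8) is positive and satisfies

$$y_j/y_{j+1}\ge\rho^{(d-1)d^{N-j-1}},\qquad j=1,\dots,N-1,\tag{11}$$

as well as the equations

$$\mu-(T^1)^tw=0,\qquad(T^2)^tw-w=0.$$

Write these equations as $By=0$. In any solution, $w$ lies in the range of $(T^2)^t$ and determines $\mu$. Hence $\dim\operatorname{Ker}B\le k$.

Columns $2,\dots,m+1$ of $B$ are distinct unit vectors. Let $t_i=(t_i^1,t_i^2)$ be row $i$ of $T$, with least common denominator $D_i$. The column of $w_i$ is $(-t_i^1,\,t_i^2-e_i)$, where $e_i$ is the $i$th unit vector. After multiplication by $D_i$ it is integral, with $\ell^1$-norm at most $(N+1)\operatorname{ht}(t_i)$.

A determinant is bounded by the product of the $\ell^1$-norms of its columns. So every minor of $B$, multiplied by $D_1\cdots D_p$, is an integer of absolute value at most

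$$\Delta=(N+1)^p\,2^{\operatorname{size}(T)}.$$

Thus Lemma 2.5 applies. With (11) and $k^k\le(N+1)^p$ it gives

$$\rho^{\Sigma'}\le(N+1)^{2p}\,2^{\operatorname{size}(T)},\qquad\Sigma'=(d-1)\sum_{j\text{ basic}}d^{N-j-1}.$$

It remains to show that $\Sigma'\ge\kappa$.

If $k=1$, all $j<N$ are basic, and $\Sigma'=d^{N-1}-1=\kappa$.

If $k\ge2$ and the index 1 is basic, then $\Sigma'\ge d^{N-2}>\kappa$.

Suppose finally that $k\ge2$ and the index 1 is nonbasic. Then the first column is zero, so the indices $2,\dots,m+1$ are basic. They contribute $d^{N-2}-d^{p-2}$ to $\Sigma'$. Since $1$ and $N$ are nonbasic, at least $p-k$ of the $p-2$ indices $m+2,\dots,N-1$ are basic. They contribute at least

$$(d-1)\sum_{j=0}^{p-k-1}d^j=d^{p-k}-1.$$

The two contributions add up to $\kappa$. □

Taking $d=2$ and $\delta=1/16$ gives exponential lower bounds at a fixed error.

COROLLARY 4.6. *Consider Example 3.5 with $d=2$ and $\varepsilon=0$, a convex quadratic problem with coefficients in $\{0,\pm1\}$. Let $T\in\mathcal T$ be rational and let $(0,T)$ be a $(1/16,h)$-saddle-point.*

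(i) *If $m=0$ and $\operatorname{rank}T\le k$, where $1\le k\le p$, then $\operatorname{size}(T)\ge2^{p-k}-1-2p\log_2(p+1)$.*

(ii) *If $p=2$, then $\operatorname{size}(T)\ge2^m-1-4\log_2(m+3)$, whatever the rank of $T$.*

REMARK 4.7. (i) In Corollary 4.6(i), the identity matrix has size 0 and gives a $(0,h)$-saddle-point of $\Psi$. Every rational multiplier of $\Phi$ is subject to the bound with $k=1$, whichever lines are prescribed.

(ii) The cost is due to Helbig's notion. In Example 3.5, let $T$ have first row $(0,e_1)$ and all other rows zero. This matrix has rank one and size 0, and $\Psi_1(\cdot,T)=z_1^d\ge0$. It therefore gives an $\bar\varepsilon$-Pareto saddle-point in the sense of GJN for every $\bar\varepsilon\in\operatorname{int}(\mathbb R^p_+)$.

(iii) Theorem 4.1(i) needs both unrestricted rank and $m=0$, even for real multipliers. Suppose that $(0,T)$ is an $(\varepsilon,h)$-saddle-point in Example 3.5. Then the vectors $y$ in (11) exist for arbitrarily large $\rho$. No hyperplane through the origin contains all the corresponding $w$, so $T^2$ is the identity. If $m\ge1$, then $w_1T^1_{11}\le\mu_1$ and $\mu_1/w_1\to0$ force $T^1_{11}=0$. It follows that $\mu_1\le w_2\sum_iT^1_{i1}$, which contradicts $\mu_1/w_2\to\infty$.

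## 5. Conclusions

We have examined how far the saddle-point theorem of GJN can be improved by keeping Helbig's notion in its conclusion. For smooth convex data no finite error can be guaranteed. For convex polynomial data on $\mathbb R^n$, any positive additional error suffices. For analytic convex objectives under linear equality constraints no additional error is needed, but the multiplier may have to have rank $p$.

For rational Pareto solutions of rational convex polynomial problems satisfying Slater's condition, formula (1) gives the exact worst-case growth of the size of the multiplier at every rank. In particular, the Lagrangian with fewer variables can need exponentially more digits. For Helbig solutions with positive error, we have determined the corresponding coefficient only to within the interval $[\kappa,\kappa+1]$.
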